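# Choosing the non-Archimedean epsilon before solving a DEA model: How small must it be when the data are noisy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-stage DEA model reproduces the two-stage solution exactly if its parameter epsilon is below a threshold known as the effective bound. The known method of computing this bound requires the two-stage solution. In this paper we determine how small epsilon must be if it is chosen in advance. We assume that the data lie in a fixed positive range and carry independent relative errors of size $\sigma$ with a log-Lipschitz density, for example Laplace errors. We prove that $\epsilon$ fails for a given unit with probability $O(\epsilon\sigma^{-3/2})$. The constant is polynomial in the range and in the number $d$ of inputs and outputs, and does not depend on the number of units. The probability that $\epsilon$ fails for at least one unit of the technology within this range, observed or not, is $O(\epsilon\sigma^{-(d-1)/2})$ under constant and $O(\epsilon\sigma^{-d/2})$ under variable returns to scale, again for any number of units. For a given unit, the exponent $3/2$ drops to $1$ if $d\le4$ (constant returns) or $d\le3$ (variable returns). Output-oriented models with one input attain all these bounds up to constant factors.

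*Keywords:* data envelopment analysis, single-stage optimization, effective bound, smoothed analysis

## 1. Introduction

Data envelopment analysis (DEA) assesses a decision making unit (DMU) against a technology with constant (CRS) or variable (VRS) returns to scale (Charnes et al. 1978, Banker et al. 1984). A full assessment finds the best radial improvement and then maximizes the remaining slacks (Ali and Seiford 1993a). The single-stage alternative adds the sum of slacks, with a small weight $\epsilon$, to the radial objective.

The choice of $\epsilon$ is a long-standing difficulty (Ali and Seiford 1993b). Values that keep the multiplier model feasible can be found in advance (Mehrabian et al. 2000, Amin and Toloo 2004), but they need not give the correct solution. Podinovski and Bouzdine-Chameeva (2017) proved that the solution is correct precisely when $\epsilon$ is below an *effective bound* $\epsilon_o>0$. Their program for $\epsilon_o$ uses the results of both stages, and they asked whether the bound can be assessed without these results. They also showed that a value suitable for all observed DMUs may fail for an unobserved one.

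For exact data, $\epsilon_o$ can be arbitrarily small even with two DMUs whose data lie between 1 and 2 (Example 1). Such instances depend on near coincidences that measurement errors tend to destroy. We therefore allow arbitrary underlying data, subject them to independent relative errors of size $\sigma$, and ask how small $\epsilon_o$ is likely to be.

We answer this question for data in a bounded positive range and errors with a log-Lipschitz density. For a given DMU, a value $\epsilon$ of order $\sigma^{3/2}$ is sufficient, whatever the number of DMUs, and with a constant polynomial in the number $d$ of inputs and outputs (Theorem 1). A value that serves all DMUs in this range at once is of order $\sigma^{(d-1)/2}$ under CRS and $\sigma^{d/2}$ under VRS (Theorem 2). Both results hold in either orientation. For output-oriented models with one input we prove matching lower bounds in every dimension (Theorem 3). In particular, the natural guess that $\epsilon$ should be proportional to the errors is right for a given DMU in CRS models with up to four inputs and outputs, and is wrong from five onwards.

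The effective bound is an exact regularization threshold in the sense of Mangasarian and Meyer (1979) and Friedlander and Tseng (2007). Friedlander et al. (2025) study such thresholds for a fixed polyhedron with a Gaussian objective, and Friedlander (2026) studies perturbed objectives over 0/1 polytopes. In DEA the errors affect the constraints, and the polyhedron is arbitrary.

The closest work concerns the smoothed analysis of the simplex method. For a linear program with $n$ Gaussian constraints in $d$ variables, Spielman and Teng (2004) bound the probability that turning the objective through an angle $\epsilon$ changes the optimal basis by $O(nd^3\epsilon\sigma^{-6})$. Later results bound the total number of basis changes along a parametric path (Dadush and Huiberts 2020, Huiberts et al. 2023, Bach and Huiberts 2025). They do not give the sharp probability of a change near a prescribed point, which is what the choice of $\epsilon$ requires.

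We borrow from this literature the use of log-Lipschitz densities (Dadush and Huiberts 2020) and the idea of counting bases that have primal and dual margins (Huiberts et al. 2023, Bach et al. 2025). The main new tool is a transformation of at most $d$ DMUs that creates these margins and also moves a basis change to a nearby value of $\epsilon$.

## 2. Preliminaries

### 2.1. The single-stage models

Consider $n\ge2$ observed DMUs $(X_j,Y_j)$ with $m$ inputs and $s$ outputs, all strictly positive. We call the inputs and outputs *factors*, and let $d=m+s$. Define $d^*=d$ under CRS and $d^*=d+1$ under VRS. Write $z_j=(-X_j,Y_j)$. We say that a DMU *lies in* $[a,b]$ if all its inputs and outputs do.

Let $z_o$ be the DMU under evaluation. In the output orientation, put $q=(\mathbf 0,Y_o)$ and $\beta=\eta-1$, where $\eta$ is the output expansion factor. In the input orientation, put $q=(X_o,\mathbf 0)$ and $\beta=1-\theta$, where $\theta$ is the input contraction factor. The four single-stage models take the form

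$$
\begin{aligned}
V(\epsilon)=\max\quad&\beta+\epsilon\,\mathbf 1^\top S\\
\text{subject to}\quad&\textstyle\sum_j\lambda_jz_j-S=z_o+\beta q,\\
&\mathbf 1^\top\lambda=1\quad\text{(VRS only)},\\
&\lambda,S\ge\mathbf 0,\ \beta\text{ sign free}.
\end{aligned}\tag{1}
$$

Let $w=(v,u)$ be the vector of input and output weights, and let $\phi(z)=\omega-w^\top z$. Here $\omega=0$ under CRS and $\omega$ is sign free under VRS. The dual program is

$$
\min\ \phi(z_o)\quad\text{subject to}\quad w^\top q=1,\quad\phi(z_j)\ge0\ \text{ for all }j,\quad w\ge\epsilon\mathbf 1.\tag{2}
$$

Any feasible solutions of (1) and (2) satisfy

$$
\phi(z_o)-(\beta+\epsilon\mathbf 1^\top S)=\textstyle\sum_j\lambda_j\phi(z_j)+(w-\epsilon\mathbf 1)^\top S.\tag{3}
$$

**Definition 1.** A value $\epsilon>0$ is *effective* for a DMU $z_o$ of the technology if program (1) has an optimal solution, and all its optimal solutions have $\beta=V(0)$.

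Podinovski and Bouzdine-Chameeva (2017) show that the effective values form an open interval $(0,\epsilon_o)$. For these values, the optimal solutions of (1) are exactly the two-stage solutions.

### 2.2. Noisy data

**Definition 2.** Let $0<\sigma\le1$. The data are *$\sigma$-noisy* if the vectors of logarithms $\log(X_j,Y_j)$, $j=1,\dots,n$, are independent and have positive densities $f_j$ on $\mathbb R^d$ such that

$$
|\log f_j(a)-\log f_j(a')|\le\|a-a'\|_1/\sigma\quad\text{for all }a,a'.
$$

The basic case is that of *Laplace errors*. Each entry of an arbitrary positive *baseline* data set is multiplied by $e^{\sigma\xi}$, where the variables $\xi$ are independent and have density $e^{-|\xi|}/2$.

Effective bounds depend on the units of measurement, so a scale must be fixed. Let $R\ge1$, and let $\Omega$ be the event that all observed DMUs lie in $[1,R]$. This event can be checked by inspecting the data.

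## 3. Effective values for a given DMU

**Theorem 1.** *Let the data be $\sigma$-noisy, and fix the index $o$ of an observed DMU. In each of the four models, for every $\epsilon>0$,*

$$
\Pr(\Omega\text{ and }\epsilon_o\le\epsilon)\le10^4d^5R^6\,\epsilon\,\sigma^{-3/2}.\tag{4}
$$

*If $d^*\le4$, this probability is also at most $C\epsilon/\sigma$, where $C$ depends only on $R$. Both bounds also hold for a fixed vector $z_o$ lying in $[1,R]$, on the event that it belongs to the technology.*

All proofs are given in Appendix A.

The exponent has a simple explanation. The bound $\epsilon_o$ is the first kink of the piecewise linear function $V$. The errors spread each kink over an interval of length of order $\sigma$. Such an interval contains, on average, at most of order $\sigma^{-1/2}$ kinks. The density of kinks is therefore at most of order $\sigma^{-3/2}$.

**Corollary 1.** *Consider Laplace errors and a baseline lying in $[2,R/2]$. For any $\alpha>0$, the value*

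$$
\epsilon=\frac{\alpha\,\sigma^{3/2}}{10^4d^5R^6}
$$

*is effective for a given observed DMU with probability at least $1-\alpha-nd\,2^{-1/\sigma}$.*

Indeed, each entry leaves $[1,R]$ with probability at most $2^{-1/\sigma}$. No program has to be solved to apply this rule.

**Remark 1.** Normal errors can be treated by a device of Dadush and Huiberts (2020). For $K\ge1$, replace $e^{-\xi^2/2}$ by $e^{K^2/2-K|\xi|}$ where $|\xi|>K$, and renormalize. The logarithm of the new density is $K$-Lipschitz, and the total variation distance is at most $e^{-K^2/2}$. Hence Theorems 1 and 2 apply to independent log-normal errors of scale $\sigma_1\le1$, with $\sigma=\sigma_1/K$ and with $nd\,e^{-K^2/2}$ added to the bounds.

## 4. Effective values for all DMUs

Theorem 1 can be summed over the observed DMUs, at the cost of a factor $n$. The next result avoids this factor and also covers the unobserved DMUs.

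**Theorem 2.** *Let the data be $\sigma$-noisy and $d^*\ge3$. In each of the four models, for every $\epsilon>0$,*

$$
\Pr\big(\Omega\text{ and }\epsilon_o\le\epsilon\text{ for some DMU of the technology lying in }[1,R]\big)\le C\,\epsilon\,\sigma^{-(d^*-1)/2},
$$

*where $C$ depends only on $d$ and $R$.*

## 5. Sharpness of the bounds

**Theorem 3.** *Consider the output-oriented CRS or VRS model with one input and $d^*\ge3$, and let $R=20$. There exist $c,\sigma_0>0$, depending only on $d$, such that the following holds for Laplace errors of any size $\sigma\le\sigma_0$.*

*(i) There are a baseline and an observed DMU $o$ such that, for all $\epsilon>0$,*

$$
\Pr(\Omega\text{ and }\epsilon_o\le\epsilon)\ge c\min\{1,\epsilon\sigma^{-a}\},
$$

*where $a=1$ if $d^*\le4$ and $a=3/2$ if $d^*\ge5$.*

*(ii) There is a baseline such that, for all $\epsilon>0$,*

$$
\Pr(\Omega\text{ and }\epsilon_o\le\epsilon\text{ for some observed DMU})\ge c\min\{1,\epsilon\sigma^{-(d^*-1)/2}\}.
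$$

Table 1 summarizes the three theorems.

Table 1: Order of the largest $\epsilon$ that keeps the failure probability below a small constant for every baseline (fixed $d$ and $R$; sharp in the setting of Theorem 3).

| | $d^*=3$ | $d^*=4$ | $d^*\ge5$ |
|---|---|---|---|
| A given DMU | $\sigma$ | $\sigma$ | $\sigma^{3/2}$ |
| All DMUs | $\sigma$ | $\sigma^{3/2}$ | $\sigma^{(d^*-1)/2}$ |

## 6. Examples

The first example shows why an assumption such as noise is needed. The other two describe the baselines used in Theorem 3.

**Example 1.** Two DMUs have input 1 and outputs $(2,1)$ and $(2-t,2)$, where $0<t<1$. Evaluate the first in the output-oriented CRS model. It is strongly efficient. The second DMU offers $\eta=1-t/2$ with slack $1+t/2$. Hence $\epsilon_o=t/(2+t)$, and no rule depending only on $n$, $d$ and $R$ is valid for all exact data.

**Example 2.** Let $m=1$ and $d^*\ge5$. Call the first three outputs *primary*. The remaining outputs and, under VRS, the input are *secondary*. Let $H=\{x\in\mathbb R^3:\mathbf 1^\top x=0\}$, and let $c_1,\dots,c_N$ be equally spaced unit vectors in $H$, where $N=\lceil\sigma^{-1/2}\rceil$. The baseline is shown in Table 2.

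Table 2: Baseline in Example 2.

| DMU | Primary outputs | Each other output | Input (CRS) | Input (VRS) |
|---|---|---|---|---|
| $o$ | $4\cdot\mathbf 1$ | 2 | 2 | 4 |
| $P$ | $8\cdot\mathbf 1$ | 6 | 2 | 3 |
| $Q$ | $8\cdot\mathbf 1$ | 7 | 2 | 2 |
| $C_j$, $j=1,\dots,N$ | $7\cdot\mathbf 1+4c_j$ | 6 | 2 | 3 |

With positive probability, the target of DMU $o$ mixes $P$ and $Q$ with a small amount of one DMU $C_j$. Since $P$ and $Q$ have almost the same primary outputs, raising the weight of the slacks by $\epsilon$ turns the optimal hyperplane through an angle of order $\epsilon/\sigma$. Once this angle exceeds the spacing $\sqrt\sigma$ of the ring, the reference DMU $C_j$ changes.

**Example 3.** Let $m=1$ and $r=d^*-2$. Call the first $r$ outputs *primary*. The single *secondary* factor is the last output under CRS and the input under VRS. Let $H=\{x\in\mathbb R^r:\mathbf 1^\top x=0\}$, and put

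$$
p(x)=x+(4-\|x\|^2)\mathbf 1,\qquad x\in H.
$$

The *sites* $x_a$ are the points of norm at most $1/(4r)$ in a cubic grid in $H$ that contains the origin and has mesh $K\sqrt\sigma$. Here $K$ is a large constant depending on $d$. Let $g_1,\dots,g_r$ be the vertices of a regular simplex inscribed in the unit sphere of $H$. If $r=1$, there is one site and $g_1=0$.

At site $a$, place $r$ DMUs $Q_{ai}$ with primary outputs $p(x_a+\sqrt\sigma g_i)$, and one DMU $P_a$ whose primary outputs are the average of these. Under CRS, all inputs equal 2, and the last output is 6 for $Q_{ai}$ and 2 for $P_a$. Under VRS, the input is 2 for $Q_{ai}$ and 4 for $P_a$.

There are of order $\sigma^{-(d^*-3)/2}$ sites. At each of them, the errors make $P_a$ barely efficient with probability of order $\epsilon/\sigma$.

## 7. Conclusion

For noisy data in a bounded positive range, an effective value of $\epsilon$ can be chosen with high probability before any program is solved. The required value does not decrease as DMUs are added within this range. For a given DMU, its exponent in $\sigma$ never exceeds $3/2$. For a common value, the exponent grows linearly with the number of factors.

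The constant in (4) is much too large to justify customary numerical values of $\epsilon$, and we have not tried to optimize it. The results assume exact arithmetic and do not cover data rounded to a grid. It would be useful to determine the correct dependence on $d$ and $R$, and to treat data that contain zeros.

## Appendix A. Proofs

The *reference DMUs* are those that appear in the sum in (1). They need not include $z_o$. We write $\tau$ for a variable value of $\epsilon$.

**Lemma 1.** *Let $z_o$ and the reference DMUs lie in $[1,R]$, and let $0\le\tau<1/(dR^2)$. Then (2) is feasible at $\tau$. If (1) is also feasible, the following statements hold.*

*(i) In any optimal solution of (2), $w_i>\tau$ for some factor with $q_i>0$. Under CRS, $w_i>\tau$ for some input and for some output.*

*(ii) Any optimal solution of (1) satisfies*

$$
1/R\le\mathbf 1^\top\lambda\le R,\qquad\mathbf 1^\top S\le dR^3.\tag{A.1}
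$$

*(iii) If $z_o$ belongs to the technology and $\tau>0$, then $\epsilon_o\le\tau$ if and only if $V$ has a kink in $(0,\tau]$.*

**Proof of Lemma 1.** For feasibility, take $\omega=0$. In the output orientation, take $u=\mathbf 1/\mathbf 1^\top Y_o$ and $v$ large. In the input orientation, take $v=\mathbf 1/\mathbf 1^\top X_o$ and $u=\tau\mathbf 1$.

(i) The first claim follows from $w^\top q=1>\tau\mathbf 1^\top q$. Under CRS, the constraints of (2) give $v^\top X_j\ge1/R$ for all $j$ in either orientation. As $\tau dR<1/R$, some input weight exceeds $\tau$. In the input orientation, an optimal solution has some $\lambda_j>0$. Then $u^\top Y_j=v^\top X_j\ge1/R$, so some output weight exceeds $\tau$.

(ii) The factors found in (i) have zero slack. Under CRS, one of them has $q_i=0$, and its constraint gives the bounds on $\mathbf 1^\top\lambda$. Under VRS, $\mathbf 1^\top\lambda=1$. A factor with $q_i>0$ and zero slack then shows that $\eta$ or $\theta$ belongs to $[0,R^2]$. Thus every slack is at most $R^3$.

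(iii) The function $V$ is convex and piecewise linear. Each optimal solution at $\tau$ defines a supporting line with intercept $\beta$ and slope $\mathbf 1^\top S$. Both one-sided derivatives of $V$ at $\tau$ occur among these slopes. All the intercepts equal $V(0)$ exactly when there is no kink in $(0,\tau]$. $\square$

A *type* is a pair $\kappa=(B,J)$ of nonempty sets, where $B$ indexes reference DMUs, $J$ indexes factors, and $|B|+|J|=d^*$. We require $J$ to omit a factor with $q_i>0$ and, under CRS, to omit an input and an output. Note that $|B|\le d$.

The type is *critical* if two conditions hold. First, the equations

$$
\phi(z_j)=0\quad(j\in B),\qquad w_i=\tau\quad(i\in J)\tag{A.2}
$$

determine $(w,\omega,\tau)$ up to a scalar multiple. Second, they have a solution with $w^\top q=1$ and $\tau\ge0$ that is feasible in (2) at $\tau$. We call this $\tau$ the *level* of $\kappa$.

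A solution of (1) is *supported on* $\kappa$ if $\lambda_j=0$ for $j\notin B$ and $S_i=0$ for $i\notin J$.

**Lemma 2.** *Under the assumptions of Lemma 1, let $V$ have a kink at $\tau>0$. Then some type is critical at level $\tau$ and supports a feasible solution of (1) that satisfies (A.1).*

**Proof of Lemma 2.** Consider the polyhedron of triples $(w,\omega,\tau')$ with $\tau'\ge0$ that are feasible in (2) at $\tau'$. It contains no line. Choose $g$ strictly between the two derivatives of $V$ at $\tau$. The function $\phi(z_o)-g\tau'$ attains its minimum at a vertex. This vertex has $\tau'=\tau$ and is optimal in (2).

Take an optimal vertex of (1) at $\tau$. The columns of its positive variables $\lambda_j,S_i$, together with the column of $\beta$, are linearly independent. The corresponding constraints of (2) are therefore independent, and they are active by (3). Extend them to $d^*+1$ independent active constraints. These consist of $w^\top q=1$ and a system (A.2), in which $J\ne\emptyset$ because $\tau$ is determined. Lemma 1 gives the remaining properties. $\square$

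Define

$$
\delta=\frac{\sigma}{40d^3R^3},\qquad\mu=\frac{\sigma}{12d^2R},\qquad\mu_0=\frac{\mu}{2dR},
$$

and let $0<W\le\delta$. A critical type is *separated* if the reference DMUs lie in $[1/2,2R]$, its level is at most $2W$, and

$$
\phi(z_j)\ge\delta/2\quad(j\notin B),\qquad w_i-\tau\ge\delta/2\quad(i\notin J).
$$

It is *strongly separated* if it also supports a feasible solution of (1) with $\lambda_j\ge\mu_0$ on $B$, $S_i\ge\mu_0$ on $J$, and $\mathbf 1^\top S\le2dR^3$.

Let $E_\kappa$ be the event that the reference DMUs lie in $[1,R]$ and $\kappa$ is critical at a level at most $\epsilon$. Let $E_\kappa^+$ be the event that, in addition, $\kappa$ supports a feasible solution satisfying (A.1). These events, and their images below, are semialgebraic and hence measurable.

**Lemma 3.** *Fix $z_o$ and a nonzero vector $q$ with components in $[0,R]$. Let the reference DMUs be $\sigma$-noisy, and let $0<\epsilon\le W$. For every type $\kappa$,*

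$$
\Pr(E_\kappa)\le\frac{16\epsilon}{W}\Pr(\kappa\text{ is separated}),\qquad
\Pr(E_\kappa^+)\le\frac{16\epsilon}{W}\Pr(\kappa\text{ is strongly separated}).
$$

**Proof of Lemma 3.** Under CRS, let $i^*$ be the first input outside $J$, and let $\ell(z)=-z_{i^*}$ be the amount of this input. Under VRS, let $\ell(z)=1$. Adding a positive multiple of $\ell$ to $\phi$ means increasing $w_{i^*}$ or $\omega$, respectively. Let $\mathbf 1_J$ denote the indicator vector of $J$.

For $t\in[0,W]$, we define an invertible affine map $F_t$ of the data in three steps. It moves only the DMUs in $B$. We follow its effect on a data set in $E_\kappa$ and, for $E_\kappa^+$, on the supported solution.

*Step 1.* Let $\bar z$ be the average of the $z_j$, $j\in B$. Replace each of them by $z_j+\mu(z_j-\bar z)$. The solutions of (A.2) do not change. Replace $\lambda_j$, $j\in B$, by

$$
\frac{\lambda_j+\mu\,\mathbf 1^\top\lambda/|B|}{1+\mu}\ge\mu_0.
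$$

This preserves $\sum_j\lambda_jz_j$ and $\mathbf 1^\top\lambda$.

*Step 2.* Replace $z_j$ by $z_j+\mu\ell(z_j)\mathbf 1_J$. Each slack in $J$ increases by $\mu\sum_j\lambda_j\ell(z_j)$, which belongs to $[\mu/R,\mu R^2]$. The solution now has the properties required for strong separation.

The function $\phi+\mu\tau|J|\ell$ vanishes at the moved DMUs and defines feasible weights. To restore $w^\top q=1$, we divide by a number that is at least 1. Thus the new level $\tau'$ belongs to $[0,\epsilon]$.

*Step 3.* Define $b_0$, $b$ and $\gamma_t$ by

$$
\psi(z)=b_0-b^\top z=3dR\delta\,\ell(z)-(t\mathbf 1+\delta\mathbf 1_{J^c})^\top z,\qquad\gamma_t=1+b^\top q.
$$

Then $1\le\gamma_t\le1+5dR^2\delta\le2$. Replace the DMUs in $B$ and the dual solution as follows:

$$
z_j\mapsto z_j+\frac{\psi(z_j)}{\gamma_t}\,q,\qquad(w,\omega,\tau')\mapsto\frac{(w+b,\ \omega+b_0,\ \tau'+t)}{\gamma_t}.\tag{A.3}
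$$

Direct substitution shows that (A.2) and $w^\top q=1$ still hold. The same $\lambda$ and $S$ remain feasible, with a different $\beta$.

Each DMU outside $B$ lies in $[1,R]$, so $\psi(z_j)\ge\delta$ for $j\notin B$. Also $b_i\ge t+\delta$ for $i\notin J$. Hence both dual margins are at least $\delta/2$, and the new level is at most $2W$.

In Steps 2 and 3, the change of dual variables is, up to scaling, an invertible linear substitution. (In Step 3, multiply $b$, $b_0$ and $t$ by $w^\top q$.) It maps the solution space of (A.2) onto the new solution space. Thus $\kappa$ remains critical.

*Change of probability.* In the $\ell_1$ norm, the three steps move each DMU in $B$ by at most $\mu dR$, $2\mu dR$ and $10d^2R^3\delta$. The total is at most $\sigma/(2d)$, so all DMUs remain in $[1/2,2R]$. Therefore $\kappa$ is separated on $F_t(E_\kappa)$ and strongly separated on $F_t(E_\kappa^+)$.

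By Definition 2, the logarithm of the density of $z_j$ is $(4/\sigma)$-Lipschitz in the $\ell_1$ norm on this range. Since $|B|\le d$, the joint density falls by a factor of at most $e^2$. The Jacobians of the three steps are $(1+\mu)^{d(|B|-1)}\ge1$, $1$, and $\gamma_t^{-|B|}\ge e^{-1/16}$. Consequently,

$$
\Pr(E)\le8\Pr(F_t(E))\quad\text{for }E=E_\kappa\text{ and }E=E^+_\kappa.\tag{A.4}
$$

*Averaging over $t$.* Fix a data set on which $\kappa$ is separated, with level $\tau''$. It can belong to $F_t(E)$ only if $\tau''\gamma_t-t\in[0,\epsilon]$. This expression is affine in $t$, with slope $\tau''\mathbf 1^\top q-1\le-1/2$. The admissible values of $t$ therefore have measure at most $2\epsilon$. Integrating (A.4) over $[0,W]$ proves the lemma. $\square$

**Lemma 4.** *Let $z_o$ lie in $[1,R]$, and let $q$ be as in Section 2.*

*(i) For $W=\delta$, any data set has at most $11d^2R^{5/2}\sigma^{-1/2}$ strongly separated types.*

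*(ii) If $d^*\le4$ and $W=c\delta$, with $c=c(R)$ sufficiently small, it has at most $2^{d+1}$ such types.*

**Proof of Lemma 4.** (i) For each such type $\kappa$, choose a supported solution as in the definition. Let $\beta_\kappa$ be its radial term, $G_\kappa$ its sum of slacks, and $\tau_\kappa$ the level.

All types have the same total cardinality. Hence, if $\kappa'\ne\kappa$, some DMU or factor belongs to $\kappa'$ but not to $\kappa$. Apply (3) to the weights of $\kappa$ and to each of the two solutions. This gives

$$
(\beta_\kappa+\tau_\kappa G_\kappa)-(\beta_{\kappa'}+\tau_\kappa G_{\kappa'})\ge\mu_0\delta/2.
$$

Adding the symmetric inequality, we obtain

$$
(\tau_\kappa-\tau_{\kappa'})(G_\kappa-G_{\kappa'})\ge\mu_0\delta.
$$

Suppose there are $K$ types, and order them by level. Then $\tau_\kappa$ increases within $[0,2\delta]$, and $G_\kappa$ increases within $[0,2dR^3]$. The Cauchy–Schwarz inequality, applied to consecutive differences, gives

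$$
(K-1)\sqrt{\mu_0\delta}\le\sqrt{4dR^3\delta}.
$$

Substituting $\mu_0$ proves (i).

(ii) Fix $J$ and $i_0\in J$. The weights of a strongly separated type with this $J$ satisfy

$$
0\le w_{i_0}\le2W,\qquad w^\top q=1,\qquad0\le\phi(z_o)-V(0)\le4dR^3W.
$$

The last bound follows from $\phi(z_o)=\beta_\kappa+\tau_\kappa G_\kappa$ and weak duality.

Consider the equations $w_{i_0}=0$, $w^\top q=1$ and $\phi(z_o)=V(0)$. They are triangular in three variables: $w_{i_0}$; the weight of a factor outside $J$ with $q_i>0$; and either $\omega$ (VRS) or the weight of a factor outside $J$ with $q_i=0$ (CRS). The diagonal coefficients are at least 1 in absolute value. Hence all the dual solutions in question lie within $O(W)$ of an affine set of dimension $d^*-3\le1$.

We can therefore assign a real number $\alpha_\kappa$ to each type so that its values $\phi(z_j)$ differ by at most $CW$ from $r_j(\alpha_\kappa)$. Here each $r_j$ is an affine function, and $C$ depends only on $R$.

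Suppose three types have parameters $\alpha_1\le\alpha_2\le\alpha_3$. By symmetry, assume $\alpha_2-\alpha_1\ge\alpha_3-\alpha_2$. Choose $j\in B_2\setminus B_3$. Then $r_j(\alpha_2)\le CW$ and $r_j(\alpha_3)\ge\delta/2-CW$. If $W<\delta/(8C)$, extrapolation gives

$$
r_j(\alpha_1)\le3CW-\delta/2<-CW.
$$

This contradicts feasibility of the first type. Thus each $J$ has at most two types. $\square$

**Proof of Theorem 1.** Choose $W$ as in the relevant part of Lemma 4. We may assume $\epsilon\le W$, since otherwise the claimed bound exceeds 1.

First fix $z_o$ independently of the reference DMUs. By Lemmas 2–4, the probability that the reference DMUs lie in $[1,R]$, program (1) is feasible, and $V$ has a kink in $(0,\epsilon]$ is at most

$$
\sum_\kappa\Pr(E_\kappa^+)\le\frac{16\epsilon}{\delta}\cdot11d^2R^{5/2}\sigma^{-1/2}\le7040\,d^5R^6\epsilon\sigma^{-3/2}.\tag{A.5}
$$

If $d^*\le4$, Lemma 4(ii) gives the bound $C\epsilon/\sigma$ instead. By Lemma 1(iii), this proves the statement for a fixed vector.

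Now let DMU $o$ be observed. Let $V_-$ be the value function with $o$ removed from the reference DMUs, with $V_-=-\infty$ if (1) becomes infeasible. Restoring DMU $o$ adds to (2) the constraint that its objective is nonnegative. The full program (2) is feasible, so convexity gives

$$
V(\tau)=\max\{V_-(\tau),0\},\qquad0\le\tau<1/(dR^2).
$$

If $V$ has a kink in $(0,\epsilon]$, then either $V_-$ has one or $V_-(0)<0\le V_-(\epsilon)$. The first case is covered by (A.5), or its variant for $d^*\le4$, after conditioning on $z_o$.

In the second case, (A.1) gives $|V_-(0)|\le\epsilon dR^3\le1/2$. The corresponding radial factor $\rho$, equal to $\eta$ or $\theta$, satisfies $|\log\rho|\le2\epsilon dR^3$.

Multiplying $Y_o$ (output orientation) or $X_o$ (input orientation) by $e^x$ reduces $\log\rho$ by $x$. Condition on everything except the position along this direction. The logarithm of the conditional density is $(d/\sigma)$-Lipschitz, so this density is at most $d/(2\sigma)$. The second case therefore has probability at most $2d^2R^3\epsilon/\sigma$. Adding the two cases completes the proof. $\square$

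**Proof of Theorem 2.** Put $W=\delta/(160d^2R^3)$. We may assume $R\epsilon\le W$.

If the stated event occurs, Lemmas 1 and 2 give a critical type at a level at most $\epsilon$, for the vector $q$ of some DMU. Its weights satisfy $\mathbf 1^\top w\ge1/R$. After rescaling, the type is critical for $q=\mathbf 1$ at a level at most $R\epsilon$. By Lemma 3 with $q=\mathbf 1$, it suffices to show that any data set has $O(\delta^{-(d^*-3)/2})$ separated types. We use a packing argument in the manner of Dudley (1974), with the parametrization of Minty (1962).

Let $i_1$ index the largest weight, excluding $i^*$ under CRS. Under CRS, the equality $\phi(z_j)=0$ for $j\in B$ implies $w_{i^*}\le4R\,\mathbf 1^\top u$. Thus $w_{i_1}\ge1/(5dR)$ under both assumptions. Since $2W<1/(5dR)$, we have $i_1\notin J$.

Fix $J$, $i_1$ and $i_0\in J$. For each separated type with these $J$ and $i_1$, define

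$$
\hat w=\frac{w}{w_{i_1}},\qquad\hat z=\frac1{|B|}\sum_{j\in B}\frac{z_j}{\ell(z_j)}.
$$

Each component of $\hat z$ has a fixed sign and absolute value at most $4R$. For two such types, $\phi(\hat z)=0$ and $\phi(\hat z')\ge\delta/(4dR)$, because $B'$ contains a DMU outside $B$. Divide by $w_{i_1}\le1$ and add the symmetric inequality. We obtain

$$
(\hat w-\hat w')^\top(\hat z-\hat z')\ge\frac{\delta}{2dR}.
$$

The term with index $i_1$ vanishes. Under CRS, so does the term with index $i^*$, since $\hat z_{i^*}=-1$. The term with index $i_0$ is at most $40dR^2W=\delta/(4dR)$. The remaining $d^*-3$ terms therefore sum to at least $\delta/(4dR)$.

If $d^*=3$, this is impossible, so there is at most one type. Otherwise, restrict $\hat w+\hat z$ to these $d^*-3$ coordinates. The resulting points lie in a cube of side $4R+1$. By the inequality $\|x+y\|^2\ge4x^\top y$, their mutual distances are at least $\sqrt{\delta/(dR)}$. A comparison of volumes bounds their number by $O(\delta^{-(d^*-3)/2})$. Summing over $J$ and $i_1$ completes the proof. $\square$

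In the remaining proofs, $\sigma$ is sufficiently small and implied constants depend only on $d$. We put $p_l=2Y_l/X_l$ under CRS and $p_l=Y_l$ under VRS. If the secondary factors are ignored, the radial program maximizes $\eta$ subject to the primary components of some convex combination of the $p_l$ being at least those of $\eta p_o$.

**Proof of Theorem 3(i) for $d^*\ge5$.** Use Example 2. Fix an orthonormal basis $h_1,h_2$ of $H$, and write $\zeta=\zeta_1h_1+\zeta_2h_2$. Let $\Delta$ be the triangle of all $\zeta\in H$ such that $\mathbf 1/3+\zeta/4\ge\mathbf 0$. It contains the disc of radius 1.6 centred at the origin. Let $a_l(\zeta)$ be the value of the primary components of $p_l$ at the weights $\mathbf 1/3+\zeta/4$.

*The event.* Require the primary errors $\xi$ of $P$ and $Q$ to be within $10^{-3}$, componentwise, of $4(h_1+h_2)$ and $4(h_1-h_2)$, respectively. Require all other errors of $P$, $Q$ and $o$ to be within $10^{-3}$ of zero. This has a positive probability independent of $\sigma$. On $\Delta$ we then have

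$$
\frac{a_P}{a_o}=2+2\sigma(\zeta_1+\zeta_2+r_P),\qquad\frac{a_Q}{a_o}=2+2\sigma(\zeta_1-\zeta_2+r_Q),\tag{A.6}
$$

where $|r_P|,|r_Q|\le0.01$.

The set $L=\{\zeta:a_P(\zeta)=a_Q(\zeta)\}$ is therefore a line passing within 0.02 of the origin. It meets the unit circle in two points. Mark a nearest vector $c_j$ to each of them, and let $D_j$ be the cyclic distance from index $j$ to the marked indices.

Require also that every error of $C_j$ be at most $K(1+D_j)$ in absolute value, for all $j$. Given $P$, $Q$ and $o$, this fails with probability at most $4d\sum_{k\ge1}e^{-Kk}$, which is at most $1/2$ for a suitable $K$. On the resulting event, $\Omega$ holds and

$$
a_{C_j}(\zeta)=7+\zeta^\top c_j+O(\sigma(1+D_j)).\tag{A.7}
$$

The error term is always $O(\sqrt\sigma)$.

*The radial solution.* If the secondary factors are ignored, the optimal expansion factor is

$$
\min_{\zeta\in\Delta}\max_l\frac{a_l(\zeta)}{a_o(\zeta)}=2+o(1).
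$$

Its optimal solutions do not use DMU $o$, and by Table 2 they leave a positive slack in every secondary factor. They are therefore exactly the optimal solutions of (1) at $\tau=0$.

The optimal factor is at least $2-2.2\sigma$. This follows from (A.6) when $\|\zeta\|\le1.05$, and from (A.7) otherwise.

A solution that omits $P$, or $Q$, or all the $C_j$ has $\eta\le2-2.5\sigma$. To see this, use the weights given by $\zeta=(-0.65,0.65)$, $(-0.65,-0.65)$ and $(-1.3,0)$, respectively. Hence every optimal solution uses $P$, $Q$ and some $C_j$.

*The effective bound.* Suppose $\epsilon_M=M\sigma^{3/2}$ is effective, where $M$ is a constant. Then one solution, using $P$, $Q$ and some $C_j$, is optimal at both $0$ and $\epsilon_M$. Take optimal dual solutions at these two values, and scale their primary weights to sum to 1. This gives points $\zeta^0,\zeta^1\in\Delta$.

By (3), the secondary weights all equal $\tau_0=0$ in the first solution. In the second they all equal some $\tau_1\in[\epsilon_M,5\epsilon_M]$. For $i=0,1$, the DMUs $P$, $Q$ and $C_j$ all maximize

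$$
a_l(\zeta^i)+\tau_ig_l.
$$

Here $g_l$ is the sum of the secondary components of $p_l$, less the input under VRS.

We have $g_Q-g_P\ge1/2$, while the gradient of $a_P-a_Q$ is $O(\sigma)$. Hence, for some $c'>0$ independent of $M$,

$$
\|\zeta^1-\zeta^0\|\ge c'M\sqrt\sigma.\tag{A.8}
$$

We now bound the same distance from above. For small $\sigma$ we have $\tau_1\le\sigma$, so the maximum above is $8+O(\sigma)$. Let $c_k$ be nearest in direction to $\zeta^i$. Applying (A.7) to $C_k$ and $C_j$ gives

$$
\|\zeta^i\|\le1+O(\sigma(1+D_k)),\qquad(\zeta^i)^\top c_j\ge1-O(\sigma(1+D_j)).
$$

It follows that $\|\zeta^i\|=1+O(\sqrt\sigma)$, that $\|\zeta^i-c_k\|=O(\sqrt\sigma)$, and that

$$
\|\zeta^i-c_j\|^2=O(\sigma(1+D_j+D_k)).\tag{A.9}
$$

Consequently $|D_j-D_k|=O(\sqrt{1+D_j+D_k})$. If either of $D_j$ and $D_k$ is $O(1)$, so is the other.

For $i=0$, the point $\zeta^0$ lies on $L$ and within $O(\sqrt\sigma)$ of the unit circle. Thus $D_k=O(1)$, and hence $D_j=O(1)$. For $i=1$, this in turn gives $D_k=O(1)$. By (A.9), $\|\zeta^1-\zeta^0\|=O(\sqrt\sigma)$, with a constant independent of $M$.

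This contradicts (A.8) if $M$ is large. Fix such an $M$. Then $\epsilon_o\le\epsilon_M$ on our event, which proves the claim for $\epsilon\ge\epsilon_M$.

*Smaller values of $\epsilon$.* On our event $V=V_-$ near zero, and $V_-$ has a kink in $(0,\epsilon_M]$. For $\epsilon<\epsilon_M$, cover this interval by at most $3\epsilon_M/\epsilon$ intervals $(t,t+\epsilon/2]$ with $0\le t\le\epsilon_M$. For one of them, the probability that our event occurs with a kink in this interval is at least a constant times $\epsilon/\epsilon_M$.

Apply (A.3) to all DMUs other than $o$, with $b=-t\mathbf 1$ and $b_0=0$, so that the level is shifted by $-t$. With $\gamma=1-t\mathbf 1^\top q$, the new value function satisfies

$$
V_-^{\rm new}\Big(\frac{\tau-t}{\gamma}\Big)=\frac{V_-(\tau)+t\mathbf 1^\top z_o}{\gamma}.
$$

It is positive at zero and has a kink in $(0,\epsilon]$. The new data still satisfy $\Omega$.

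The total displacement is $O(n\epsilon_M)=O(\sigma)$, and the Jacobian is at least 1. As in Lemma 3, the probability falls by at most a constant factor. This proves the claim for all $\epsilon$. $\square$

**Proof of Theorem 3(ii), and of (i) for $d^*\le4$.** Use Example 3, whose separate local configurations resemble the witnesses of Devillers et al. (2016). By monotonicity we may assume $\epsilon\le\sigma$. At the weights $\mathbf 1/r+2x_a$, the vector $p(x)$ has value

$$
4+\|x_a\|^2-\|x-x_a\|^2.\tag{A.10}
$$

*One site.* Write the primary errors of $P_a$ as $\xi'+\xi_0\mathbf 1$, with $\xi'\in H$. Suppose that $\|\xi'\|\le1$, and that all errors at site $a$ other than the primary errors of $P_a$ are at most 1 in absolute value.

The primary vectors of the $Q_{ai}$ then move by $O(\sigma)$. If $r>1$, they form a simplex of inradius of order $\sqrt\sigma$. They therefore span a hyperplane $\Pi_a$ with positive weights $\mathbf 1/r+2x_a+O(\sqrt\sigma)$.

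The ray through the primary vector of $P_a$ meets $\Pi_a$ within $O(\sigma)$ of the centroid of this simplex, and hence inside it. The intersection equals $\rho_a$ times that vector. Here $\rho_a=e^{\sigma(\xi_*-\xi_0)}$, where $\xi_*=O(1)$ does not depend on $\xi_0$.

Let $L_a$ be the event that the above error bounds hold and $1-\epsilon<\rho_a<1$. Its probability $\pi_a$ lies between two positive constant multiples of $\epsilon/\sigma$. The events $L_a$ are independent.

*The other sites.* Let $\Delta_{ab}=\|x_a-x_b\|$. Let $A_a$ be the event that, for each $b\ne a$, every error at site $b$ is at most $\Delta_{ab}/\sqrt\sigma$ in absolute value. This event is independent of $L_a$. Summing the Laplace tails over the grid gives $\Pr(A_a)\ge1/2$ for large $K$.

On $E_a=L_a\cap A_a$, the event $\Omega$ holds. By (A.10), the value of any DMU at site $b$ exceeds the value on $\Pi_a$ by at most

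$$
-\Delta_{ab}^2+O(\Delta_{ab}\sqrt\sigma).
$$

This is negative for large $K$, since $\Delta_{ab}\ge K\sqrt\sigma$. Thus $P_a$ lies strictly above $\Pi_a$, and all other DMUs lie on or below it. When $P_a$ is evaluated, its only optimal radial solution is itself, with $\beta=0$ and zero slacks.

However, a combination of the $Q_{ai}$ gives $\beta=\rho_a-1>-\epsilon$, with a secondary slack of at least 1. Its objective in (1) is positive. Hence $\epsilon$ is not effective for $P_a$.

Since $\Pr(E_a)\ge\pi_a/2$, this proves (i) for $d^*\le4$.

*All sites.* For $a\ne b$, we have $\Pr(E_a\cap E_b)\le\pi_a\pi_b$. Put $\pi=\sum_a\pi_a$, which is of order $\epsilon\sigma^{-(d^*-1)/2}$. Apply the Cauchy–Schwarz inequality to the number of events $E_a$ that occur. This gives

$$
\Pr\Big(\bigcup_aE_a\Big)\ge\frac{(\pi/2)^2}{\pi+\pi^2}\ge\frac18\min\{1,\pi\},
$$

which proves (ii). $\square$
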